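\documentclass{ieeeconf}
\usepackage[margin=54pt]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{A Short Proof of the Optimality of the Laplace Mechanism}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitive measurements, such as locations and power readings, are often protected with Laplace noise before they are shared. Koufogiannis, Han, and Pappas showed that, under Lipschitz privacy, no additive, input-independent noise has a smaller mean-squared error. Their result covers the $\ell_1$-norm, the $\ell_2$-norm, and multiple users with high-dimensional data, and it rests on duality for infinite-dimensional linear programs. In this work, we give an elementary proof of the whole result. Privacy forces the ratio of the noise density to the Laplace density to be nondecreasing along every ray from the origin, and a single inequality turns this fact into the sharp bound. No regularity of the noise is assumed.
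\end{abstract}

\section{Introduction}

A phone that reports its position helps to map traffic, and it also reveals where its owner goes. Differential privacy \cite{dmns} limits such disclosure by randomizing the report. For data of this kind, it is natural to require that two inputs be harder to tell apart the closer they are. This metric version of differential privacy \cite{metric} is called \emph{Lipschitz privacy} in \cite{khp}. Since noise degrades the service, a designer wants the least noise that meets the requirement.

The optimal noise is known in several settings. The geometric mechanism is optimal for a counting query \cite{grs}, and the staircase mechanism for a real-valued query under ordinary differential privacy \cite{gv}. Hardt and Talwar \cite{ht} studied noise with density proportional to $e^{-\epsilon\|v\|}$, for a general norm, as an approximately optimal way of answering linear queries. Under the metric definition, Laplace noise minimizes entropy \cite{whmd}.

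Koufogiannis, Han, and Pappas \cite[Theorems 6--9]{khp} determined the optimal mean-squared error. If each of $n$ users holds a vector in $\R^m$, then every $\epsilon$-Lipschitz private mechanism that adds input-independent noise $V$ satisfies
\begin{equation}\label{eq:main}
\E\|V\|_2^2\ge\frac{nm(m+1)}{\epsilon^2},
\end{equation}
and Laplace noise attains equality. Their proof poses a linear program over densities and derives its dual, in the scalar case by discretizing and passing to a limit. It then builds a family of nearly optimal dual solutions from a nonlinear differential equation, whose solutions must be controlled at infinity.

Later work offers other routes. On the real line, Awan and Ramasethu \cite[Lemma 3 and Theorem 16]{ar} use half-line tests to show, within $f$-differential privacy, that a symmetric log-concave noise is stochastically smallest among noises that are at least as private at every shift. Fernandes, McIver, and Morgan \cite{fmm} prove universal optimality of truncated Laplace noise on an interval, by reduction to \cite{grs}. Both results are one-dimensional. In higher dimensions, Kulesza, Suresh, and Wang \cite{ksw} prove that generalized staircase noise is optimal under ordinary differential privacy. Laplace noise is a limit of staircases with vanishing steps, but approaching \eqref{eq:main} in this way requires solving the staircase problem first.

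In this work, we derive \eqref{eq:main} directly from the definition of privacy. Along a ray from the origin, a private density cannot decay faster than the Laplace density. The ratio of the two is therefore nondecreasing, and reweighting by such a ratio can only increase the second moment. The last step is the classical sign-change argument for monotone likelihood ratios \cite{kr}, \cite[Section 3.4]{lr}, a relative of Chebyshev's association inequality. Our contribution is to observe that this argument, applied along rays, replaces the entire duality construction. No result of the works above is used as a black box.

Section \ref{sec:overview} fixes the setting, and Section \ref{sec:translation} restates privacy in terms of the noise. Section \ref{sec:optimal} proves the four optimality theorems of \cite{khp}, and Section \ref{sec:discussion} comments on the scope of the argument.

\section{Lipschitz Privacy Overview}\label{sec:overview}

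A mechanism $Q$ assigns a random response $Qu\in\R^d$ to each private input $u\in\R^d$. Throughout, the privacy level $\epsilon>0$ is fixed and all sets are Borel.

\begin{definition}[\cite{metric,khp}]
A mechanism $Q$ is \emph{$\epsilon$-Lipschitz private} with respect to a norm $\|\cdot\|$ if, for all inputs $u,u'$ and all sets $T$,
\begin{equation}\label{eq:privacy}
\PP(Qu\in T)\le e^{\epsilon\|u-u'\|}\,\PP(Qu'\in T).
\end{equation}
\end{definition}

As in \cite{khp}, we approximate the identity query by mechanisms $Qu=u+V$, where the law of $V$ is an arbitrary probability measure that does not depend on $u$. The mean-squared error is $\E\|V\|_2^2$. For $n$ users with data $u_1,\dots,u_n\in\R^m$, privacy is measured in the composite norm
\begin{equation}\label{eq:composite}
\|u\|=\sum_{i=1}^n\|u_i\|_2 .
\end{equation}
This is the $\ell_1$-norm when $m=1$ and the $\ell_2$-norm when $n=1$.

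\section{Privacy as Translation Constraint}\label{sec:translation}

For $Qu=u+V$, substitute $S=T-u$ and $a=u-u'$ in \eqref{eq:privacy}. The constraint becomes
\begin{equation}\label{eq:shift}
\PP(V\in S+a)\ge e^{-\epsilon\|a\|}\,\PP(V\in S)\quad\text{for all }S,a.
\end{equation}
We call a noise that satisfies \eqref{eq:shift} \emph{$\epsilon$-private}. Two standard properties follow at once.

\begin{proposition}[Feasibility]\label{prop:feasible}
For any norm, the Laplace noise with density $l(v)\propto e^{-\epsilon\|v\|}$ is $\epsilon$-private.
\end{proposition}

\begin{proof}
The triangle inequality gives $l(v+a)\ge e^{-\epsilon\|a\|}l(v)$. Integrate over $v\in S$.
\end{proof}

\begin{proposition}[Marginals]\label{prop:marginal}
If $V=(V_1,\dots,V_n)$ is $\epsilon$-private for the norm \eqref{eq:composite}, then each $V_i$ is $\epsilon$-private for the $\ell_2$-norm on $\R^m$.
\end{proposition}

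\begin{proof}
In \eqref{eq:shift}, take $S=\{v:v_i\in A\}$ with $A\subseteq\R^m$, and let $a$ vanish outside block $i$.
\end{proof}

\section{Optimality of Laplace Noise}\label{sec:optimal}

We take the four cases in the order of \cite{khp}. Laplace noise is admissible in each of them by Proposition \ref{prop:feasible}. The main argument is the proof of Theorem \ref{thm:l2}, which yields the general result, Theorem \ref{thm:general}. Theorems \ref{thm:line} and \ref{thm:l1} are special cases that have an even shorter proof, and they are not used afterwards.

\subsection{Single-Dimensional Data}

On the real line, it suffices to translate two half-lines. This is essentially the argument of \cite{ar}, written without tradeoff functions.

\begin{theorem}\label{thm:line}
Every $\epsilon$-private noise $V$ on $\R$ satisfies $\E V^2\ge2/\epsilon^2$. Equality holds for the density $\frac{\epsilon}{2}e^{-\epsilon|v|}$.
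\end{theorem}

\begin{proof}
For $t>0$, constraint \eqref{eq:shift} gives
\begin{align*}
\PP(V\ge t)&\ge e^{-\epsilon t}\,\PP(V\ge0),\\
\PP(V<-t)&\ge e^{-\epsilon t}\,\PP(V<0).
\end{align*}
Adding these, $\PP(|V|\ge t)\ge e^{-\epsilon t}$, with equality for Laplace noise. Multiply by $2t$ and integrate over $t>0$.
\end{proof}

\subsection{High-Dimensional Data under $\ell_1$-norm}

The scalar bound applies to every coordinate, however the coordinates are correlated.

\begin{theorem}\label{thm:l1}
Every noise $V$ on $\R^n$ that is $\epsilon$-private for the $\ell_1$-norm satisfies $\E\|V\|_2^2\ge2n/\epsilon^2$. Equality holds for the density $(\epsilon/2)^ne^{-\epsilon\|v\|_1}$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:marginal} and Theorem \ref{thm:line} give $\E V_i^2\ge2/\epsilon^2$, with equality for the stated density. Sum over $i$.
\end{proof}

\subsection{High-Dimensional Data under $\ell_2$-norm}

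For the $\ell_2$-norm on $\R^m$, arguing coordinate by coordinate gives only $2m/\epsilon^2$. The sharp bound comes from comparing with Laplace noise along rays.

\begin{theorem}\label{thm:l2}
Let $m\ge1$. Every noise $V$ on $\R^m$ that is $\epsilon$-private for the $\ell_2$-norm satisfies
\[
\E\|V\|_2^2\ge\frac{m(m+1)}{\epsilon^2}.
\]
Equality holds for the density $l(v)\propto e^{-\epsilon\|v\|_2}$.
\end{theorem}

\begin{proof}
In polar coordinates, a sample from $l$ is $R\Theta$, where the unit vector $\Theta$ is independent of the radius $R$, and $R$ has density $\epsilon^mr^{m-1}e^{-\epsilon r}/(m-1)!$. Its mean-squared error is thus $\E R^2=m(m+1)/\epsilon^2$. Put $\rho=\sqrt{\E R^2}$.

We may assume that $\E\|V\|_2^2<\infty$. Let $W$ be independent of $V$ and uniform on the ball $B$ of radius $\delta$ about the origin. Then $V+W$ has the bounded density
\[
g(v)=\frac{\PP(V\in B+v)}{\vol B}.
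\]
For a unit vector $\theta$ and $0\le r\le s$, constraint \eqref{eq:shift} with $S=B+r\theta$ and $a=(s-r)\theta$ reads
\[
g(s\theta)\ge e^{-\epsilon(s-r)}g(r\theta).
\]
In other words, the ratio $h=g/l$ is nondecreasing along every ray from the origin. Hence $h(R\Theta)\ge h(\rho\Theta)$ when $R\ge\rho$, and $h(R\Theta)\le h(\rho\Theta)$ when $R\le\rho$. It follows that
\begin{equation}\label{eq:key}
\begin{split}
\E\|V+W\|_2^2-\rho^2
&=\E\big[(R^2-\rho^2)\,h(R\Theta)\big]\\
&\ge\E\big[(R^2-\rho^2)\,h(\rho\Theta)\big]=0.
\end{split}
\end{equation}
The first equality holds because $g=hl$. The last holds because $h(\rho\Theta)$ is bounded and independent of $R$, and $\E R^2=\rho^2$.

Finally, $W$ has mean zero and is independent of $V$, so
\[
\rho^2\le\E\|V+W\|_2^2\le\E\|V\|_2^2+\delta^2 .
\]
Let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:norm}
The same proof compares tails, in any norm on $\R^m$. Take $l$, $B$, and unit vectors with respect to that norm. Volumes still scale as $r^m$, so $R$ has the same law and remains independent of $\Theta$. In \eqref{eq:key}, take any $\rho>0$ and replace $R^2-\rho^2$ by $\mathbf 1\{R>\rho\}-\PP(R>\rho)$, which also has mean zero and changes sign at $\rho$. This gives $\PP(\|V+W\|>\rho)\ge\PP(R>\rho)$. Setting $\rho=t+\delta$ and letting $\delta\to0$, we obtain
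\[
\PP(\|V\|>t)\ge\PP(R>t)\quad\text{for all }t\ge0 .
\]
\end{remark}

\subsection{Multiple Users with High-Dimensional Data}

The general result follows by treating one user at a time.

\begin{theorem}\label{thm:general}
Let $n,m\ge1$. Among all mechanisms $Qu=u+V$ on $\R^{nm}$ that add input-independent noise and are $\epsilon$-Lipschitz private for the norm \eqref{eq:composite}, the least mean-squared error is
\[
\frac{nm(m+1)}{\epsilon^2}.
\]
It is attained by the noise with density proportional to $e^{-\epsilon\sum_i\|v_i\|_2}$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:marginal} and Theorem \ref{thm:l2} give
\[
\E\|V\|_2^2=\sum_{i=1}^n\E\|V_i\|_2^2\ge\frac{nm(m+1)}{\epsilon^2}.
\]
The stated noise is $\epsilon$-private by Proposition \ref{prop:feasible}. Each of its blocks has the density $l$ of Theorem \ref{thm:l2}, so it attains equality.
\end{proof}

\section{Discussion}\label{sec:discussion}

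All four optimality theorems of \cite{khp} follow from inequality \eqref{eq:key} and a passage to marginals. The proof involves no dual program or differential equation, and it never differentiates a density. It does not even require showing that $V$ has one, since the density of $V+W$ is a multiple of the probability of a ball, to which the definition of privacy applies as it stands. Arbitrary noise laws are thus covered in every dimension, whereas the high-dimensional programs of \cite{khp} are posed over absolutely continuous density functions.

The proof also shows where Lipschitz privacy enters. The ratio $h$ is monotone because \eqref{eq:shift} holds for arbitrarily short shifts. Ordinary differential privacy lets a density lose its whole permitted factor in one jump, and staircase noise exploits this freedom \cite{gv,ksw}. Finally, Remark \ref{rem:norm} covers every nondecreasing cost of the norm that defines privacy. When privacy and error are measured in unrelated norms, moving mass between rays can change the cost, and the present argument does not determine the optimum.

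\end{document}
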